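# STEP CONTROL WITH THE OPTIMAL ORDER OF LINEAR CONVERGENCE TO ε-STATIONARY POINTS OF CONVEX FUNCTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

Uryas'ev [1] showed that a stochastic gradient process can locate an approximately stationary point along a path of finite length. His step is raised or lowered according to the observations. For a smooth convex function and bounded gradient estimates, the process converges to a point whose gradient is below a level set by the parameters and the noise. No rate is given there.

We determine the best rate at which any method can do this. Let f be any convex function on Rⁿ with a minimizer within distance R of the initial point, observed through unbiased subgradients with second moment at most G². We construct a step control that converges **linearly** to a point having a subgradient of norm at most ε. Neither smoothness nor a growth condition is assumed. The exponent is of order ε²/(nG²) per observation, and no method has a better order uniformly over this class. More precisely, for n ≥ 2, ε ≤ G/40 and ln(R/δ) ≥ Cn³ ln n, the number of observations needed to come within δ of such a point is

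$$\Theta\!\left(\frac{nG^2}{\varepsilon^2}\,\ln\frac R\delta\right).$$

Step adjustment from observations goes back to Kesten [2], and a multiplicative rule on the line is studied in [3]. Recursive regularization [4–6] makes the gradient small at a cost independent of n, but the bounds in [4, 5] multiply ε⁻² by the cube of a logarithm. The lower bound in [5] has one logarithm and no factor n. For exact subgradients see [7]. Linear convergence up to logarithmic factors is known for sharp minima [8] and in dimension one [9]. The recent papers [11, 12] study stationarity when whole sampled functions are available, which is a different model. To our knowledge, both the linear rate for general convex functions of several variables and the necessity of the factor n are new.

Three standard devices are borrowed: backtracking after unreliable tests [10], selection among repeated estimates [13], and rarely informative observations [14].

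## PRELIMINARY REMARKS

Let f: Rⁿ → R be convex, with a minimizer x\* such that ‖x⁰ − x\*‖ ≤ R. An observation at a point x, chosen on the basis of the past, is a random vector ξ with

$$\mathbf E(\xi\mid\text{past})\in\partial f(x),\qquad \mathbf E(\|\xi\|^2\mid\text{past})\le G^2.\tag{1}$$

In particular, f is G-Lipschitz. A method knows G and R and may be randomized. It does not observe values of f. We write |∂f(x)| for the least norm of a subgradient and put

$$X_\varepsilon=\{x:\ |\partial f(x)|\le\varepsilon\}.$$

The letters C and c denote positive absolute constants, B(x, r) is a closed ball, and sgn 0 = 1. In the proofs we rescale so that G = R = 1 and x⁰ = 0.

We first note that the scheme $x^{s+1}=x^s-\rho_s\xi^s$, with steps ρₛ > 0 prescribed in advance, cannot give linear convergence to a point of $X_\varepsilon$. Take f(x) = |x − x\*|/2 on the line, ξ = ±1, and ε < 1/2, so that $X_\varepsilon=\{x^*\}$. Linear convergence with positive probability forces $H_s=\sum_{r\ge s}\rho_r=O(q^s)$ for some q < 1. Choose k with $q^k<1/2$. Then $H_{(l+1)k}<H_{lk}/2$ for infinitely many l. In each such block of k steps, all the steps lead away from x\* with conditional probability at least $4^{-k}$, and the remaining steps are then too short to return. Hence the limit differs from x\* with probability 1.

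Our control uses the following quantities. For an affine subspace S, let $f_S$ be the restriction of f, and let $\Pi_S$ be the orthogonal projection onto the vectors parallel to S. Then $\partial f_S=\Pi_S\,\partial f$. For x ∈ S and h > 0 put

$$J_h^Sx=\arg\min_{y\in S}\Big\{f(y)+\frac{\|y-x\|^2}{2h}\Big\},\qquad V_h^S(x)=\frac{x-J^S_hx}{h}.$$

We omit S when it is clear. The map $\partial f_S$ is monotone and has a closed graph, and the following relations are standard [15]:

$$V_h(x)\in\partial f_S(J_hx),\qquad \|V_h(x)\|\le|\partial f_S(x)|,\qquad \|V_h(x)-V_h(y)\|\le\frac{\|x-y\|}{h}.\tag{2}$$

Informally, the method works as follows. We compute an estimate $\hat V$ of $V_h(x)$, move to $x-h\hat V$, and halve h. With exact values the norm of V would never increase. With estimated values it may cross a threshold a, for one of two reasons.

The first is an occasional gross error. This is corrected by returning to the previous point and doubling the step.

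The second is the accumulation of small errors. This can happen only where f keeps a slope of order a over some distance. We then find a short, nearly straight piece of a descent path. Near its middle, the derivative along that piece is controlled, so the corresponding coordinate can be frozen permanently.

The frozen directions are orthogonal, and together they contribute about a√n to the final subgradient. We may therefore take a of order ε/√n, and one halving of the step costs about n/ε² observations.

## CONVERGENCE PROOF

**THEOREM 1.** *Let f be convex with ‖x⁰ − x\*‖ ≤ R, let (1) hold, and let 0 < ε ≤ G, 0 < α < 1, Λ = ln(4n/α). Denote by $x^s$ the current point, after s observations, of the process described below. With probability at least 1 − α, the sequence $x^s$ converges to a point $x^\infty\in X_\varepsilon$, and for all s*

$$\|x^s-x^\infty\|\le R\exp\Big(C(n^3\Lambda+\Lambda^2)-\frac{c\,\varepsilon^2s}{nG^2}\Big).\tag{3}$$

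We say that an estimate has *accuracy γ and risk β* if, conditionally on the past, its error exceeds γ with probability at most β. It is *accurate* when the error does not exceed γ.

**LEMMA 1.** *Let 0 < γ ≤ 1 and 0 < β ≤ 1/2. For any S, x ∈ S and h > 0, an estimate of $V_h^S(x)$ that is parallel to S and has accuracy γ and risk β can be computed from Cγ⁻² ln(1/β) observations.*

**Proof.** Write $v=V_h(x)$. Put u₀ = 0, observe $\xi_k$ at $x-hu_k$, and set $u_{k+1}=(ku_k+\Pi_S\xi_k)/(k+1)$. Then

$$(k+1)(u_{k+1}-v)=k(u_k-v)+(\Pi_S\xi_k-v).$$

The observation point differs from $J_hx$ by $-h(u_k-v)$. By monotonicity, the scalar product of the two terms on the right has nonpositive conditional mean. The second term has mean square at most 4. Hence $\mathbf E\|u_N-v\|^2\le4/N$.

For N = ⌈144/γ²⌉, the error exceeds γ/3 with conditional probability at most 1/4. Repeat the computation C ln(1/β) times. By the Azuma–Hoeffding inequality, with probability at least 1 − β more than half of the results lie within γ/3 of v. Return a result that lies within 2γ/3 of more than half of the results, or zero if there is none. On the stated event such a result exists and is within γ of v. ∎

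The next lemma freezes a direction.

**LEMMA 2.** *Let 0 < a ≤ 1, x ∈ S and $p=J^S_hx$, and suppose that*

$$\|V^S_h(x)\|\le\tfrac54a,\qquad \|V^S_{h/2}(p)\|\ge\tfrac14a.\tag{4}$$

*From Cn²a⁻² ln(2n/β) observations one can compute a point x′ ∈ S, a unit vector u parallel to S, and a step h′ ≤ h such that the following hold with probability at least 1 − β. Here S′ = {y ∈ S: (u, y − x′) = 0}.*

*a) B(x′, 2ah′) ⊂ B(x, 2ah).*

*b) If y ∈ S ∩ B(x′, 2ah′) and $w\in\partial f_S(y)$, then $|(w,u)|\le4a+\|w\|/(4\sqrt n)$.*

*c) $\|V^{S'}_{h'}(x')\|\le a/2$.*

**Proof.** Put

$$Q=10^8n,\qquad \kappa=Q^{-1/2},\qquad \eta=\kappa a,\qquad \lambda=\frac h{64Q},\qquad h'=100\kappa\lambda.$$

Compute an estimate $\hat V$ of $V_h(x)$ with accuracy 3aλ/(4h), and put $z_0=x-h\hat V$. For j = 0, …, Q, compute an estimate $\hat v_j$ of $v_j=V_\lambda(z_j)$ with accuracy η, and put $z_{j+1}=z_j-\lambda\hat v_j$. Give each estimate the risk β/(Q + 2). Lemma 1 yields the stated cost. From now on we assume that all these estimates are accurate.

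Since ‖z₀ − p‖ ≤ 3aλ/4 and $|\partial f_S(p)|\le5a/4$, (2) gives ‖v₀‖ ≤ 2a. Let $q_j=z_j-\lambda v_j$, so that

$$v_j\in\partial f_S(q_j),\qquad \|z_{j+1}-q_j\|\le\lambda\eta .$$

Write $D_j=v_{j+1}-v_j$. Monotonicity at $q_j$ and $q_{j+1}$ gives $(D_j,v_{j+1})\le\eta\|D_j\|$. As $2(D_j,v_{j+1})=\|v_{j+1}\|^2-\|v_j\|^2+\|D_j\|^2$, it follows that

$$\|v_{j+1}\|^2+\tfrac12\|D_j\|^2\le\|v_j\|^2+2\eta^2 .$$

Summation gives

$$\|v_j\|^2\le6a^2,\qquad \sum_{j<Q}\|D_j\|^2\le12a^2.\tag{5}$$

Thus all the $v_j$ and $\hat v_j$ have norm at most 3a, and all the $z_j$ and $q_j$ lie within 4aQλ = ah/16 of p. By (2) and (4),

$$\|v_j\|\ge\|V_{h/2}(q_j)\|\ge a/4-a/8=a/8 .$$

Choose j ∈ {1, …, Q − 1} minimizing $\|\hat v_{j+1}-\hat v_j\|$. By (5), some index in this range has ‖Dᵢ‖ ≤ 4η, so the minimum is at most 6η. Put

$$x'=z_{j+1},\qquad \ell=\|\hat v_j\|\ge a/10,\qquad u=\hat v_j/\ell .$$

We have ‖x′ − x‖ ≤ 21ah/16 and h′ ≤ h/4, which proves a).

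The points $q^+=q_{j-1}$ and $q^-=q_{j+1}$ satisfy $\|q^\pm-(x'\pm\lambda\ell u)\|\le7\lambda\eta$. At each of them $f_S$ has a subgradient of norm at most 3a. For any y ∈ S and $w\in\partial f_S(y)$, monotonicity therefore gives $(w,q^\pm-y)\le3a\|q^\pm-y\|$. Hence

$$\pm\lambda\ell\,(w,u)\le7\lambda\eta\|w\|+(w,y-x')+3a\big(\lambda\ell+7\lambda\eta+\|y-x'\|\big).$$

Dividing by λℓ, we obtain

$$|(w,u)|\le70\kappa\|w\|+(3+210\kappa)a+\frac{30}{\lambda}\|y-x'\|+\frac{10}{\lambda a}\,(w,y-x')_+ .\tag{6}$$

For ‖y − x′‖ ≤ 2ah′ = 200κaλ, the right side is at most 2070κ‖w‖ + (3 + 6210κ)a. This proves b).

For c), let $v'=V^{S'}_{h'}(x')$ and y = x′ − h′v′. Choose $w\in\partial f_S(y)$ with $\Pi_{S'}w=v'$. Then (w, y − x′) = −h′‖v′‖² ≤ 0, and (6) gives

$$|(w,u)|\le0.007\|w\|+3.03a+0.3\|v'\|.$$

Since ‖w‖ ≤ ‖v′‖ + |(w, u)|, we get ‖w‖ ≤ 2‖v′‖ + 4a.

Now apply monotonicity at y and $q_j$. We have $\|x'-q_j\|\le\lambda\eta$. Also $|(v_j,v')|\le\eta\|v'\|$, because v′ is orthogonal to $\hat v_j$. The inequality $(w-v_j,\,y-q_j)\ge0$, divided by h′, thus yields

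$$\|v'\|^2\le\kappa a\|v'\|+\frac a{100}\big(2\|v'\|+7a\big).$$

This is impossible for ‖v′‖ ≥ a/2. ∎

**The process.** Put a = ε/(7√n). We keep an affine subspace S and a stack of pairs (x, h). Initially S = Rⁿ and the stack consists of (x⁰, 2/a). Round t = 1, 2, … has three parts.

1. For the top pair (x, h), compute an estimate $\hat V$ of $V^S_h(x)$ with accuracy a/8 and risk 1/10.

2. If $\|\hat V\|\le a$, *advance*: put $(x-h\hat V,\ h/2)$ on the stack. Otherwise *retreat*: remove the top pair, unless it is the only one.

3. With probability $t^{-1/2}$, decided by an independent coin, *inspect* the pair (x, h) now on top. Compute an estimate $\hat V_1$ of $V^S_h(x)$ and an estimate $\hat V_2$ of $V^S_{h/2}(x-h\hat V_1)$, each with accuracy a/16 and risk α/(32t²). If $\|\hat V_1\|\le19a/16$ and $\|\hat V_2\|\ge7a/16$, *freeze*: apply Lemma 2 with β = α/(8n), replace S by S′, and replace the whole stack by (x′, h′).

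The current point is the point on top of the stack at the end of the last completed round. When S is a single point, all estimates vanish. Consequently there are at most n freezes.

**Proof of Theorem 1.** Suppose an inspection is accurate, and let $p=J_hx$. By (2), $\|\hat V_2-V_{h/2}(p)\|\le3a/16$. The inspection therefore leads to a freeze only if (4) holds. It necessarily leads to a freeze if

$$\|V_h(x)\|\le\tfrac98a,\qquad \|V_{h/2}(p)\|\ge\tfrac58a.\tag{7}$$

Outside an event of probability α/4, all inspections are accurate and every freeze has properties a)–c). We work on this event. The bottom pair of the stack then always satisfies $\|V^S_h(x)\|\le a/2$. Initially this follows from (2) and $V_h(x^*)=0$, and afterwards from c).

*Counting the retreats.* Call a round accurate if the estimate in its first part is accurate. An accurate round never retreats from the bottom pair. Call a round *special* if it is accurate and removes a pair that was created in an accurate round.

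Suppose a special round removes (y, h/2) and uncovers (x, h). Then

$$\|V_h(x)\|\le9a/8,\qquad \|y-J_hx\|\le ah/8,\qquad \|V_{h/2}(y)\|\ge7a/8 .$$

By (2), the uncovered pair satisfies (7). An inspection in a special round thus causes a freeze, so at most n special rounds contain an inspection.

Let $I_t$ and $B_t$ count the inaccurate and the special rounds up to t. An inaccurate round either is itself a retreat or creates one pair, which can be removed only once. Hence there are at most $I_t+B_t$ retreats up to t.

For adapted indicators $\iota_r$ with conditional means $\pi_r$, both $\exp\sum(\iota_r-2\pi_r)$ and $\exp\sum(\pi_r/2-\iota_r)$ are supermartingales. By the maximal inequality, each of the bounds

$$\sum_{r\le t}\iota_r\le2\sum_{r\le t}\pi_r+\Lambda,\qquad \sum_{r\le t}\pi_r\le2\sum_{r\le t}\iota_r+2\Lambda$$

holds for all t with probability at least $1-e^{-\Lambda}\ge1-\alpha/4$. Apply the first to the inaccurate rounds and to the inspections. Apply the second to the inspections in special rounds, conditioning just before the coin is tossed.

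With total probability at least 1 − α, there are then at most 4√t + Λ inspections up to any round t, and

$$I_t\le\frac t5+\Lambda,\qquad B_t\le2(n+\Lambda)\sqrt t\le\frac t{20}+20(n+\Lambda)^2.\tag{8}$$

*The rate.* Let $(x_t,h_t)$ be the top pair after round t. By (8) there are at most t/4 + 21(n + Λ)² retreats. A freeze does not increase the step, so

$$h_t\le\frac2a\,2^{-t/2+42(n+\Lambda)^2}.$$

By the definition of the process and a), $\|x_{t+1}-x_t\|\le6ah_t$. The path therefore has finite length and a limit $x^\infty$, and

$$\|x_t-x^\infty\|\le C\,2^{-t/2+42(n+\Lambda)^2}.$$

By Lemmas 1 and 2, the number of observations in the first t rounds is at most

$$Ca^{-2}\big(t+(\sqrt t+\Lambda)(\Lambda+\ln t)+n^3\Lambda\big)\le C'a^{-2}\big(t+\Lambda^2+n^3\Lambda\big).$$

The last two bounds give (3).

*The limit.* Let S be the final subspace. By (8), infinitely many rounds are accurate advances. In each of them after the last freeze, $f_S$ has a subgradient of norm at most 9a/8 at $J_hx$, and these points tend to $x^\infty$. Hence there is $w\in\partial f(x^\infty)$ with $\|\Pi_Sw\|\le9a/8$.

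Associate with each pair (x, h) the ball B(x, 2ah). An advance creates a ball inside the preceding one, and by a) so does a freeze. Thus $x^\infty$ lies in the ball B(x′, 2ah′) of every freeze. Applying b) to the corresponding projection of w, we get $|(w,u)|\le4a+\|w\|/(4\sqrt n)$ for each frozen direction u. These directions form an orthonormal basis of the space orthogonal to S, so

$$\|w\|\le\tfrac98a+4a\sqrt n+\tfrac14\|w\|.$$

It follows that ‖w‖ ≤ 7a√n = ε. ∎

Convergence with probability 1, as in [1], is obtained by restarting.

**Consequence 1.** *Under the assumptions of Theorem 1 there is a process that, with probability 1, converges to a point $x^\infty\in X_\varepsilon$ and satisfies*

$$\limsup_{s\to\infty}\frac1s\ln\|x^s-x^\infty\|\le-\frac{c\,\varepsilon^2}{nG^2}.$$

**Proof.** Run the above process with ε/4 and α = 1/4, and let δₛ be the right side of (3). At the times s = k², estimate $V_h(x^s)$ in the whole space, with h = 4δₛ/ε, accuracy ε/4 and risk 1/(8k²). These checks cost o(s) observations. Start afresh if an estimate has norm above 3ε/4, or if ever $\|x^{s+1}-x^s\|>2\delta_s$.

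On the event of Theorem 1, (2) gives $\|V_h(x^s)\|\le\varepsilon/2$. Each run therefore continues forever with conditional probability at least 1/2, and almost surely some run does. That run converges at the stated rate. By the Borel–Cantelli lemma, all but finitely many of its checks are accurate. For these checks $J_hx^s\in X_\varepsilon$, and these points tend to $x^\infty$. ∎

## PROOF THAT THE RATE IS OPTIMAL

**THEOREM 2.** *Let n ≥ 2, ε ≤ G/40 and ln(R/δ) ≥ Cn² ln n. Suppose that a method uses T observations and, for every convex f with ‖x⁰ − x\*‖ ≤ R and all observations obeying (1), returns a point within δ of $X_\varepsilon$ with probability at least 3/4. Then*

$$T\ge c\,\frac{nG^2}{\varepsilon^2}\ln\frac R\delta.\tag{9}$$

*If ln(R/δ) ≥ C(G/ε)²n² ln n, then (9) holds even when success is required only with probability 2/3, and only for observations with ‖ξ‖ ≤ G.*

Together with Theorem 1 for α = 1/4, this proves the formula stated at the beginning.

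The hard function has a steep, winding valley. Along its floor there are n − 1 shallow kinks, at very different scales. The noise can conceal only one of them at a time. The finer kinks are invisible away from the floor. A coarser kink can be observed without noise, but only after the floor has been located precisely, and this must be done anew at each position.

We prove the second assertion first. Put

$$m=n-1,\qquad A=2\varepsilon,\qquad b=A/\sqrt m,\qquad K=\ln(1/\delta),\qquad M=\lfloor\delta^{-1/(10m)}\rfloor .$$

Assume K ≥ 5m²ε⁻² ln(4m). Then

$$\ln M\ge\frac K{20m}\ge\frac{\ln(4m)}{b^2}\ge400m.\tag{10}$$

Let $r_j=M^{-8j}$ and $d_j=M^3r_j$. For j = 1, …, m, the nodes $kr_j/M$, k = 0, …, M, divide $[0,r_j)$ into M half-open *cells of level j*. Make the following choices independently.

- Choose $\theta_j$ uniformly among the left ends of these cells.
- Choose the values of a function $\tau_j$ at the nodes uniformly in $[0,M^{-3}r_j]$.

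Extend $\tau_j$ linearly between the nodes and as a constant on each side of $[0,r_j]$. It is M⁻²-Lipschitz. Put

$$W_j(y)=M^{-2}\sum_{k=0}^M|y-kr_j/M| .$$

This function is (M + 1)M⁻²-Lipschitz, and both $W_j+\tau_j$ and $W_j-\tau_j$ are convex.

Fix a function χ: R → [0, 1] with Lipschitz derivative, equal to 1 on [−1, 1] and to 0 outside [−2, 2], with |χ′| ≤ 2 and |χ″| ≤ 4 almost everywhere. Let H(u) = u²/2 for |u| ≤ 2, and H(u) = 2|u| − 2 otherwise. Put

$$\Gamma_j(y,z)=\chi(z/d_j)\,|y-\theta_j|+\big(1-\chi(z/d_j)\big)|y|+\frac{r_jH(y/r_j)+d_jH(z/d_j)}{M}.$$

For $x=(y_0,y_1,\dots,y_m)$ define

$$f(x)=A|z|+b\sum_{j=1}^m\Gamma_j(y_j,z)+2A\sum_{j=1}^mW_j(y_j),\qquad z=y_0-\sum_{j=1}^m\tau_j(y_j).\tag{11}$$

Finally, let g(x) be the vector with components

$$g_0=A\operatorname{sgn}z,\qquad g_j=b\big[\chi(z/d_j)\operatorname{sgn}(y_j-\theta_j)+(1-\chi(z/d_j))\operatorname{sgn}y_j\big].$$

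**LEMMA 3.** *The function (11) is convex and has a minimizer in the unit ball. At every x it has a subgradient g(x) + w(x) with ‖w(x)‖ ≤ m/(2M). At every point of $X_\varepsilon$, we have $y_j=\theta_j$ for at least 2m/3 indices j.*

**Proof.** We first show that $\Gamma_j$ is convex, omitting the index. In the strip |y| < 2r it is the maximum of four functions, obtained by choosing the signs in the two absolute values. Each has a Lipschitz gradient. For |z| < 2d, their second derivatives satisfy, almost everywhere,

$$\partial_{yy}=\frac1{Mr},\qquad |\partial_{yz}|\le\frac4d,\qquad \partial_{zz}\ge\frac1{Md}-\frac{20r}{d^2}\ge\frac1{2Md}.$$

The determinant of the Hessian is at least (M/2 − 16)/d² > 0. For |z| > 2d the Hessian is diagonal and nonnegative. Thus Γ is convex in the strip.

In each of the half-planes y > r and y < 0, Γ is the sum of a convex function of y and the function ∓θχ(z/d) + dH(z/d)/M, which is convex in z. These three open sets cover the plane, so Γ is convex. Moreover, Γ is differentiable in z, with

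$$|\partial_z\Gamma|\le2r/d+2/M\le3/M .$$

Consequently $\Phi=A|z|+b\sum\Gamma_j$ is a convex function of $(y_1,\dots,y_m,z)$. It is the supremum of its supporting affine functions, whose coefficients β of z satisfy |β| ≤ A + 3bm/M ≤ 2A. Substitute the expression for z into such an affine function and add $2A\sum W_j$. The result is convex in x, because each $2AW_j-\beta\tau_j$ is convex. Hence f is convex.

The same argument gives a subgradient of f. Take the subgradient of Φ determined by the signs appearing in g, and add the right derivatives of the functions $2AW_j-\beta\tau_j$. The result differs from g by at most 3bm/M in coordinate 0, and by at most (2b + 4A)/M in each other coordinate. The norm of the difference is at most 9Am/M ≤ m/(2M).

If z ≠ 0, the derivative of f with respect to y₀ has modulus at least A − 3bm/M > ε. Suppose now that z = 0 and that exactly k ≥ 1 coordinates satisfy $y_j\ne\theta_j$. Move each of them toward $\theta_j$ at unit speed, adjusting y₀ to keep z = 0. Initially the point moves at speed at most $(k+k^2M^{-4})^{1/2}$, and f decreases at rate at least k(b − 2b/M − 4A/M). By (10),

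$$|\partial f(x)|\ge0.9\,b\sqrt k=1.8\,\varepsilon\sqrt{k/m}.$$

Thus k ≤ m/3 on $X_\varepsilon$. Finally, f is coercive, and a minimizer must have z = 0 and k = 0. This point lies in the unit ball. ∎

**The observations.** Put $z_j=y_0-\sum_{l\le j}\tau_l(y_l)$, so that $|z-z_j|\le d_{j+1}$. Let i(x) be the least j < m with $|z_j|>3d_{j+1}$, and let i(x) = m if there is none.

For j < i we have $|z|\le4d_{j+1}\le d_j$. For j > i we have $|z|>2d_{i+1}\ge2d_j$. Therefore

$$g_j=b\operatorname{sgn}(y_j-\theta_j)\quad(1\le j<i),\qquad g_j=b\operatorname{sgn}y_j\quad(j>i).\tag{12}$$

Let ζ be obtained from g(x) by replacing coordinate i(x) with a random variable equal to ±1/4 and having mean $g_i$. Then ‖ζ‖ ≤ 1/2. The observation ξ equals ζ + (M/m)w(x) with probability m/M, and equals ζ otherwise. All this randomness is fresh at each observation. By Lemma 3, ‖ξ‖ ≤ 1 and **E**ξ ∈ ∂f(x).

Consider a method that succeeds with probability 2/3. By fixing its internal randomness, we may assume that it is deterministic and succeeds with probability at least 2/3 on average over (θ, τ). We claim that

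$$T\ge\frac{m\ln M}{72\,b^2}.\tag{13}$$

If T > M/(6m), this follows from (10), since both m and b⁻² are at most ln M. Otherwise all T observations coincide with the corresponding ζ with probability at least 5/6. We may then give the method ζ in place of ξ, and it still succeeds with probability at least 1/2. We analyze this run.

Call a cell of level j *opened* if some observation is made at a point x with i(x) > j and with $y_j$ in that cell. Let D be the total number of opened cells.

**LEMMA 4.** *We have $\mathbf ED\le2T\ln(4m)/\ln M+2$.*

**Proof.** Fix θ. By (12), ζ is determined by the observation point and the triple (i, sgn z, sgn ζᵢ). There are at most $(4m)^T$ sequences of triples. Each sequence determines all the observation points and all the opened cells.

Fix a sequence that opens at least k cells. We bound the probability that τ is compatible with it. At each level keep the opened cells with even numbers or those with odd numbers, whichever are more numerous. At least k/2 cells are kept, and no two cells of one level share a node. For each kept cell select one observation that opens it.

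If the cell has level j, compatibility requires $|z_j|\le3d_{j+1}$ at the selected point. Condition on $\tau_1,\dots,\tau_{j-1}$. The requirements at level j are then independent. In each of them, one node value enters $\tau_j(y_j)$ with weight at least 1/2. Given the other node value, it must lie in an interval of length at most $12d_{j+1}$. This has probability at most

$$\frac{12\,d_{j+1}}{M^{-3}r_j}=\frac{12}{M^2}\le\frac1M .$$

Multiplying over the levels and summing over the sequences gives $\mathbf P(D\ge k)\le(4m)^TM^{-k/2}$. Summing the minimum of this bound and 1 over k proves the lemma. ∎

**Proof of Theorem 2.** Let I be the mutual information between θ and the observations, conditionally on τ. Given τ, the quantities i(x) and sgn z are functions of the observation point.

The sign of $y_j-\theta_j$ is constant on each cell, and is known outside $[0,r_j)$. By (12), the coordinates of ζ other than i therefore supply at most one bit for each newly opened cell. The law of ζᵢ has relative entropy at most $(4g_i)^2\le16b^2$ with respect to the symmetric law on ±1/4. The chain rule, Lemma 4 and (10) give

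$$I\le16b^2T+\mathbf ED\le18b^2T+2 .$$

On the other hand, $\delta\le M^{-10m}<r_m/(2M)$. Round coordinate j of the returned point to the nearest possible value $\hat\theta_j$ of $\theta_j$. By Lemma 3, on success at least 2m/3 of these values are correct. The $\theta_j$ are independent, so Fano's inequality gives

$$I\ge\sum_{j=1}^m\big(\mathbf P(\hat\theta_j=\theta_j)\ln M-\ln2\big)\ge\frac m3\ln M-m\ln2 .$$

Comparing the two bounds and using (10), we get 18b²T ≥ (m/4) ln M. This is (13). Since b² = 4ε²/m and ln M ≥ K/(20m), it follows that T ≥ mK/(5760ε²). The second assertion is proved.

For the first assertion, apply the second with G′ = 40ε ≤ 1 in place of G. Its hypothesis becomes K ≥ Cn² ln n. Given an observation ξ bounded by G′, return ξ/π with probability π = G′², and return zero otherwise. This satisfies (1) with G = 1.

By Markov's inequality, a method using T such observations needs more than 12πT of the original ones with probability at most 1/12. Cutting it off at that number leaves a success probability of at least 2/3. Hence 12πT ≥ cnK, which is (9). ∎

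For smooth functions, the setting of [1], the result concerns the gradient at the returned point itself.

**Consequence 2.** *Let n ≥ 2 and ε ≤ G/80. Suppose, in addition to convexity, (1) and ‖x⁰ − x\*‖ ≤ R, that ∇f is L-Lipschitz. For all L large enough in terms of n, G, R and ε, the worst-case number of observations needed to find x with ‖∇f(x)‖ ≤ ε, with probability 3/4, is Θ(nG²ε⁻² ln(LR/ε)).*

**Proof.** For the upper bound, apply Theorem 1 with ε/2 until the right side of (3) is at most ε/(2L).

For the lower bound put ν = n/L, and take the function (11) built for 2ε and δ = 2ν/ε. Let $\tilde f(x)=\mathbf Ef(x+\nu U)$, with U uniform in the unit ball. Its gradient is L-Lipschitz, and $f\le\tilde f\le f+\nu$. An observation of $\tilde f$ is obtained by observing f at x + νU. The bounds $f\ge A|z|+b\sum(|y_j|-r_j)$ and $f(0)\le3Ar_1$ show that the minimizers of $\tilde f$ lie in the unit ball.

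If $\|\nabla\tilde f(x)\|\le\varepsilon$, then f(y) ≥ f(x) − ν − ε‖y − x‖ for all y. Take h = ν/ε², $y=J_hx$ and $v=V_h(x)$. Since f(x) ≥ f(y) + h‖v‖², we obtain ‖v‖² ≤ ε² + ε‖v‖, and so ‖v‖ ≤ 2ε. Thus x is within δ of $X_{2\varepsilon}$, and the proof of Theorem 2 applies. For large L we have ln(1/δ) ≥ ½ ln(L/ε). ∎

## SOME PRACTICAL REMARKS

It was proposed in [1] to halt when the step becomes small. One additional estimate turns this into a verifiable criterion. If an accurate estimate of $V_h(x)$ in the whole space, with accuracy ε/4, has norm at most 3ε/4, then x is within εh of $X_\varepsilon$. By Lemma 1, this check costs CG²ε⁻² ln(1/β) observations at risk β, whatever the values of n and h.

The theorems concern the process defined here. We make no claim about the rate of the original rule in [1]. The constants were chosen to simplify the proofs and are far too large for direct use. The upper and lower bounds match only when ln(R/δ) ≥ Cn³ ln n, so the dependence on n at lower precision is not determined here. The lower bound also uses noise whose direction depends on the observation point, and a faster rate may be possible for isotropic noise.

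## LITERATURE CITED

1. S. P. Uryas'ev, "Step control for direct stochastic-programming methods," Kibernetika, No. 6, 85–87, 94 (1980).
2. H. Kesten, "Accelerated stochastic approximation," Ann. Math. Statist., 29, 41–59 (1958).
3. A. Plakhov and P. Cruz, "A stochastic approximation algorithm with multiplicative step size adaptation," arXiv:math/0503434 (2005).
4. Z. Allen-Zhu, "How to make the gradients small stochastically," arXiv:1801.02982 (2018).
5. D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," arXiv:1902.04686 (2019).
6. D. Davis and D. Drusvyatskiy, "Complexity of finding near-stationary points of convex functions stochastically," arXiv:1802.08556 (2018).
7. G. Kornowski and O. Shamir, "On the complexity of finding small subgradients in nonsmooth optimization," arXiv:2209.10346 (2022).
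8. D. Davis, D. Drusvyatskiy, and V. Charisopoulos, "Stochastic algorithms with geometric step decay converge linearly on sharp functions," arXiv:1907.09547 (2019).
9. Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty, "Local minimax complexity of stochastic convex optimization," Adv. Neural Inf. Process. Syst., 29 (2016).
10. U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," SIAM J. Comput., 23, 1001–1018 (1994).
11. F. Areces, J. Duchi, and M. Sommers, "Finding a stationary point of a stochastic convex problem," arXiv:2607.06883 (2026).
12. F. Areces, J. C. Duchi, and M. Sommers, "Random tilts to find stationary points in stochastic convex optimization," arXiv:2609.17798 (2026).
13. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983).
14. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 199, 165–214 (2023).
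15. H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham (2017).
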